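# Dimension-Free Stability of Bi-Level Selection under Smoothing: Monotone Outer Operators versus Outer Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing changes the inner objective of a bi-level problem by a uniformly small amount, yet it can move the selected solution far. We ask how well any rule that selects an $\varepsilon$-minimizer of a convex function can resist a uniform perturbation of size $\delta\le\varepsilon$. For every compact convex set in a finite-dimensional normed space, we characterize, up to an absolute factor, the best stability that holds on all Cartesian powers of the set with the averaged norm. Up to that factor, it is attained by a bi-level rule whose outer level is a monotone variational inequality. On $\ell_p$ balls with $1<p<\infty$, a convex outer objective already gives the best dimension-free order. In general it does not. On the probability simplex in $\mathbb R^d$ with the Kolmogorov distance, an explicit outer operator limits the displacement to $(12\delta/\varepsilon)^{1/3}$ for every $d$. Every continuous strictly convex outer objective allows a displacement of order $\min\{1,(\delta\log d/\varepsilon)^{1/2}\}$ when $d\ge5$. The exponent $1/3$ is optimal among bounds valid for all dimensions and all powers. A similar separation holds on the unit balls of a family of norms.

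**Keywords**

Bi-Level Optimization, Smoothing, Stable Selection, Monotone Operators, Sequential Averaging Method, Reversible Markov Chains

## 1. Introduction

A convex problem often has many solutions. Simple bi-level optimization chooses among them by adding a second level: the inner level says which points are acceptable, and the outer level picks one. This paper studies how far that choice moves when the inner level is replaced by an approximation.

In the classical formulation, $X$ is the set of minimizers of a convex inner objective $H$, and the outer problem is

$$\min_{x\in X}\omega(x),\tag{OP}$$

where $\omega$ is strongly convex. This idea goes back to Tikhonov regularization [1]. Following Browder [2], one may replace $\nabla\omega$ by a monotone operator $J$. The outer level is then the variational inequality

$$\text{find } x\in X \text{ such that } \langle J(x),y-x\rangle\ge0\quad\text{for all } y\in X.\tag{VI}$$

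The Sequential Averaging Method (SAM) analyzed by Xu [3] solves problems of the form (VI). Sabach and Shtern [4] specialized it to (OP) and obtained BiG-SAM. Much of the later work, for example [5] [6], concerns iteration complexity when $H$ is given exactly.

Xiaoyin and Yang [7] consider $H=f+h+g$ with two nonsmooth terms. They replace $h$ by a smooth approximation in the sense of Beck and Teboulle [8], which gives

$$H_\mu\le H\le H_\mu+\beta\mu,\tag{1.1}$$

and they apply BiG-SAM to $H_\mu$. Their Remark 2.1 asserts that the bi-level solution is unchanged when $\mu$ is small. This assertion is false, as Example 2.1 below shows. It does raise a basic question. Suppose that every $\varepsilon$-minimizer of $H$ is acceptable. Which rule for choosing one is least sensitive to a perturbation such as (1.1), and is a bi-level rule the best choice?

Several facts are known. The set of $\varepsilon$-minimizers is Lipschitz in $H$ [9], and its point of least Euclidean norm is $1/2$-Hölder in the set [10]. Lipschitz selectors of convex sets exist in each dimension, but their constants grow with the dimension [11]. For Euclidean first-order methods with inexact oracles, related reproducibility bounds appear in [12] [13]. In online learning, Srebro, Sridharan and Tewari [14] used Pisier's renorming theory [15] to show that a uniformly convex regularizer is nearly optimal in general geometries. One might expect the same for stable selection.

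We show that stable selection is governed by monotone operators, and that convex regularizers can fall short. Write $\tau=\delta/\varepsilon$, where $\delta$ is the size of the perturbation.

i) For a compact convex $C\subset\mathbb R^d$ and any norm, consider problems on $C^n$ with the averaged norm. The best stability valid for all $n$ is attained, up to an absolute factor, by (VI) with one operator $J$ applied to each block (Theorem 3.1). The competing rules are arbitrary. The operator may depend on $C$, the norm and $\tau$.

ii) On the simplex with the Kolmogorov distance, an explicit $J$ has stability $(12\tau)^{1/3}$ in every dimension. No rule has a better exponent uniformly in $d$ and $n$ (Theorem 4.1). For $d\ge5$ and $\tau\le1$, the best continuous strictly convex outer objective has stability of order $\min\{1,\sqrt{\tau\log d}\}$ (Theorem 4.2). Thus no such objective gives a dimension-free guarantee.

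iii) For a family of norms, outer objectives fail in the same way on the unit ball, although a rule with stability $26\tau^{1/9}$ exists (Theorem 4.3).

The duality with reversible Markov chains in the proof of i) follows an idea of Ball [16] from Lipschitz extension. The use of finite structures that look locally like trees is suggested by the work of Willett [17] and Elek [18] on graphs of large girth. Other borrowed ideas are credited where they are used.

Section 2 defines the stability modulus and collects the basic lemmas. Section 3 proves the optimality of monotone outer operators. Section 4 separates outer operators from outer objectives, and Section 5 concludes.

## 2. Motivation and Construction

We first show why a tolerance is needed at the inner level.

**Example 2.1.** On $\mathbb R^2$, let $f(x)=-x_2/2$, $h(x)=|x_2|$ and $\omega(x)=\|x\|_2^2$. Let $g(x)=x_2^2/x_1$ for $1\le x_1\le2$, and $g=+\infty$ elsewhere. These data satisfy the assumptions of [7]. The inner solution set is $[1,2]\times\{0\}$, so the bi-level solution is $(1,0)$.

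Let $h_\mu$ be the Huber function, equal to $x_2^2/(2\mu)$ for $|x_2|\le\mu$ and to $|x_2|-\mu/2$ otherwise. Then $H_\mu$ is negative for small $x_2>0$. Every minimizer of $H_\mu$ therefore has $x_2\neq0$, and hence $x_1=2$. For every $\mu>0$, smoothing moves the bi-level solution by at least $1$.

**Assumption I.** The set $C\subset\mathbb R^d$ is compact and convex and has more than one point. Distances are measured in a given norm $\|\cdot\|$. Inner objectives belong to the class $\mathcal H$ of convex Lipschitz functions on $\mathbb R^d$.

Put $X_\varepsilon(H)=\{x\in C:H(x)\le\min_CH+\varepsilon\}$. Dividing $H$ by $\varepsilon$, we may take $\varepsilon=1$. A perturbation of size $\delta$ then has size $\tau=\delta/\varepsilon$.

**Definition 2.1.** A *selection rule* is any map $R:\mathcal H\to C$ with $R(H)\in X_1(H)$. For $\tau>0$, define

$$\Delta(R,\tau)=\sup\{\|R(H)-R(H')\|:\ |H-H'|\le\tau\text{ on }\mathbb R^d\},\qquad \Delta_C(\tau)=\inf_R\Delta(R,\tau).$$

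Give $C^n$ the averaged norm $\frac1n\sum_{k=1}^n\|x_k\|$, allow all convex Lipschitz objectives of the $n$ blocks jointly, and put

$$\Delta_C^\infty(\tau)=\sup_{n\ge1}\Delta_{C^n}(\tau).$$

Interpolating linearly between $H$ and $H'$ shows that, for every positive integer $K$,

$$\Delta_C^\infty(K\tau)\le K\Delta_C^\infty(\tau).\tag{2.1}$$

**Remark 2.1.** Up to constants, uniform perturbations are no more general than smoothings. Let $H,H'$ be $\ell$-Lipschitz in the Euclidean norm, with $|H-H'|\le\tau$. Let $G$ be the Moreau envelope of $H-\tau$ with parameter $\mu=4\tau/\ell^2$. Then $G$ is $1/\mu$-smooth, and both $H$ and $H'$ lie between $G$ and $G+\ell^2\mu$. Thus $G$ is a smoothing of both functions in the sense of [7] [8], with $\beta\mu=4\tau$. For one of them, smoothing moves the selected point by at least $\frac12\|R(H)-R(H')\|$.

Next we describe the outer operators.

**Definition 2.2.** A map $J:C\to\mathbb R^d$ is *normalized* if

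$$\langle J(x),y-z\rangle\le1\quad\text{for all }x,y,z\in C.$$

It is *$(\rho,\tau)$-admissible* if it is normalized and monotone, and

$$\langle J(x)-J(y),x-y\rangle\ge\tau\quad\text{whenever }\|x-y\|\ge\rho.$$

Let $M_C(\tau)$ be the infimum of the numbers $\rho>0$ for which such a map exists.

Only the component of $J(x)$ in the span of $C-C$ matters. In statements about $J$ we may therefore assume that $C$ has nonempty interior.

**Lemma 2.1.** If $J$ is $(\rho,\tau)$-admissible, then for all $x,y\in C$,

$$\|x-y\|\le\rho\left(1+\sqrt{\langle J(x)-J(y),x-y\rangle/\tau}\right).\tag{2.2}$$

*Proof.* Let $k=\lfloor\|x-y\|/\rho\rfloor$. If $k\ge1$, divide the segment from $y$ to $x$ into $k$ equal parts at the points $z_0,\dots,z_k$. Each part has length at least $\rho$, so $\langle J(z_i)-J(z_{i-1}),x-y\rangle\ge k\tau$. Summing gives $\langle J(x)-J(y),x-y\rangle\ge k^2\tau$, which also holds for $k=0$. Now use $\|x-y\|\le\rho(k+1)$. □

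**Lemma 2.2.** For every $\rho>M_C(\tau)$ there is a $(\rho,\tau)$-admissible map that is Lipschitz and strongly monotone.

*Proof.* Choose $t\in(0,1)$ and a $((1-t)\rho,\tau)$-admissible map $J_0$. It is bounded. It is also measurable, because a monotone map is continuous almost everywhere in the interior of its domain ([19], Chapter 12). With $Y$ uniform on $C$, put

$$J_1(x)=\mathbb E\,J_0((1-t)x+tY).$$

This averages a bounded function over translates of the convex body $tC$, so $J_1$ is Lipschitz. It is normalized. The quantity $(1-t)\langle J_1(x)-J_1(y),x-y\rangle$ is nonnegative, and it is at least $\tau$ when $\|x-y\|\ge\rho$. Choose $\kappa>0$ so that $x\mapsto\kappa x$ is normalized. Then $J(x)=(1-t)J_1(x)+t\kappa x$ has the required properties. □

**Proposition 2.1.** Let $J$ be normalized and let $|H-H'|\le\tau$. If $x$ solves (VI) on $X_1(H)$ and $x'$ solves (VI) on $X_1(H')$, then

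$$\langle J(x)-J(x'),x-x'\rangle\le4\tau.$$

*Proof.* Let $z$ minimize $H$ on $C$. Since $H(x')\le\min_CH+1+2\tau$, convexity gives

$$y:=\frac{x'+2\tau z}{1+2\tau}\in X_1(H).\tag{2.3}$$

The inequality $\langle J(x),y-x\rangle\ge0$ now gives $\langle J(x),x-x'\rangle\le2\tau\langle J(x),z-x\rangle\le2\tau$. Add the same estimate with $H$ and $H'$ exchanged. □

This proof does not use Lipschitz continuity. It also applies to the extended-valued objectives $f+h+g$ in (1.1).

## 3. Monotone Outer Operators for Stable Bi-Level Optimization

In this section we define the bi-level rule and prove that no other rule improves on it by more than a constant factor uniformly in $n$.

### 3.1. The General Framework

Let $J$ be continuous and strictly monotone. Then (VI) has exactly one solution on $X_1(H)$, which we denote by $R_J(H)$. When $J$ is a positive multiple of $\nabla\omega$, this point solves (OP) on $X_1(H)$. On $C^n$ we use the operator $\frac1n(J(x_1),\dots,J(x_n))$ and keep the notation $R_J$.

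This rule lies within the framework of SAM. If $S$ is a contraction and $T$ is nonexpansive with a fixed point, then by Theorem 3.2 of [3] the iteration

$$x^k=\tfrac1kS(x^{k-1})+\left(1-\tfrac1k\right)T(x^{k-1})$$

converges to the solution of (VI) for $I-S$ on $\operatorname{Fix}(T)$. Suppose that $J$ is Lipschitz and strongly monotone. Then $S=(I-sJ)\circ\operatorname{proj}_C$ is a Euclidean contraction for small $s>0$. For any nonexpansive $T$ with $\operatorname{Fix}(T)=X_1(H)$, the limit is $R_J(H)$.

**Proposition 3.1.** If $J$ is continuous, strictly monotone and $(\rho,\tau)$-admissible, then $\Delta(R_J,\tau)\le3\rho$ on every $C^n$.

*Proof.* The block operator is normalized on $C^n$. By Proposition 2.1, the average of $\langle J(x_k)-J(x_k'),x_k-x_k'\rangle$ is at most $4\tau$. Average (2.2) over the blocks and use the concavity of the square root. □

### 3.2. Reversible Chains as Obstructions

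A *reversible chain* is a finite set $V$ with a symmetric probability distribution $a$ on $V\times V$ whose marginal $\pi$ is positive. Its transition matrix is $P(v,v')=a(v,v')/\pi(v)$. For $u:V\to\mathbb R^d$, define the seminorm

$$D(u)=\sum_{v,v'}a(v,v')\,\|u(v)-u(v')\|.$$

We say that $u$ has *drift at most $\kappa$* if $u-Pu$ takes its values in $\kappa(C-C)$.

**Lemma 3.1.** Let $\rho>M_C(\tau)$. If $u:V\to C$ has drift at most $\kappa$, then

$$D(u)\le\rho\left(1+\sqrt{2\kappa/\tau}\right).$$

*Proof.* Let $J$ be $(\rho,\tau)$-admissible. By the symmetry of $a$,

$$\sum_{v,v'}a(v,v')\langle J(u(v))-J(u(v')),u(v)-u(v')\rangle=2\sum_v\pi(v)\langle J(u(v)),(u-Pu)(v)\rangle\le2\kappa.$$

Now average (2.2) with respect to $a$. □

The next lemma is a converse.

**Lemma 3.2.** Let $0<\rho<M_C(\tau)$. There are a reversible chain with rational $a$ and a map $u:V\to C$ with drift at most $2\tau$ such that $D(u)\ge\rho/7$.

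*Proof.* Let $|\cdot|_C$ be the norm with unit ball $C-C$, and let $B^\circ$ be its dual ball. Put $\chi(x,y)=1$ if $\|x-y\|\ge\rho$, and $\chi(x,y)=0$ otherwise. By assumption, no map $J:C\to B^\circ$ satisfies all the inequalities

$$\langle J(x)-J(y),x-y\rangle\ge\tau\chi(x,y).$$

Since $(B^\circ)^C$ is compact, these inequalities are already inconsistent on a finite set $V\subset C$. Strict separation from the nonnegative orthant gives weights $c(x,y)\ge0$, which we may take symmetric, such that

$$\sum_{x,y\in V}c(x,y)\langle J(x)-J(y),x-y\rangle<\tau W,\qquad W:=\sum_{x,y\in V}c(x,y)\chi(x,y),$$

for all $J:V\to B^\circ$. Put $r(x)=\sum_yc(x,y)(x-y)$. The left side equals $2\sum_x\langle J(x),r(x)\rangle$. Maximizing over $J$ gives $2\sum_x|r(x)|_C<\tau W$. In particular, $W>0$.

Define

$$m(x)=\sum_yc(x,y)\chi(x,y)+\frac{|r(x)|_C}{\tau}+\frac{W}{2|V|},\qquad (\mathcal L\varphi)(x)=\frac1{m(x)}\sum_yc(x,y)(\varphi(x)-\varphi(y)).$$

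Then $\sum_xm(x)\le2W$. Let $\pi$ be the probability vector proportional to $m$. The resolvent $P=(I+\mathcal L)^{-1}$ is a stochastic matrix that is reversible with respect to $\pi$. Take $u(x)=x$. We have $|\mathcal Lu|_C\le\tau$ pointwise and $u-Pu=P\mathcal Lu$, so $u$ has drift at most $\tau$.

To estimate $D(u)$, let $Q$ be the stochastic matrix with off-diagonal entries $c(x,y)\chi(x,y)/m(x)$. Then $\mathcal L=\mathcal L_0+I-Q$, where $\mathcal L_0$ is defined like $\mathcal L$ with the weights $c(1-\chi)$. The matrices $Q$ and $G=2(2I+\mathcal L_0)^{-1}$ are stochastic and preserve $\pi$. From $(2I+\mathcal L_0)P=I+QP$ we obtain

$$P=\tfrac12G+\tfrac12GQP.$$

Draw $Y_0$ from $\pi$, and obtain $Y_1,Y_2,Y_3$ by successive steps of $G,Q,P$. Then

$$2D(u)=\mathbb E\|Y_1-Y_0\|+\mathbb E\|Y_3-Y_0\|\ge\mathbb E\|Y_2-Y_1\|-\mathbb E\|Y_3-Y_2\|\ge\frac\rho2-D(u).$$

Hence $D(u)\ge\rho/6$. A sufficiently close symmetric rational approximation of $a$ gives the statement. □

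The main step is to turn a chain into inner objectives on which every rule can be tested. A rule is free to use any near-minimizer. We construct objectives for which, after conditioning, this freedom amounts only to choosing how many steps of $P$ to apply.

**Lemma 3.3.** Consider a reversible chain with rational $a$, and let $u:V\to C$. Let $\psi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $D(u-P^ju)\le\psi(j)$ for all integers $j\ge0$. Then, for every $L>0$,

$$D(u)\le\Delta_C^\infty(1/L)+\psi(L).$$

*Proof.* **Step 1: the blocks.** Fix an integer $N\ge2$. A *word* is a finite string over $\{1,\dots,N\}$ with no two equal adjacent letters. Joining each word to its one-letter extensions gives a regular tree with root $\varnothing$. For a letter $i$, let $i\cdot w$ be obtained by deleting the first letter of $w$ if it is $i$, and by prefixing $i$ otherwise. The map $w\mapsto i\cdot w$ is an involutive automorphism of the tree.

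Label the words of length at most $N$ at random. The root label $Z_\varnothing$ has law $\pi$, and each child's label is obtained from its parent's by an independent step of $P$. On any subtree containing the root, a labeling $\xi$ has probability

$$\prod_{\text{edges }\{w,w'\}}a(\xi_w,\xi_{w'})\prod_{w}\pi(\xi_w)^{1-\deg w},\tag{3.1}$$

where degrees are taken in the subtree. These probabilities are rational. We may therefore realize all the $Z_w$ as functions on a uniform probability space $\{1,\dots,n\}$.

The subtree $E_i=\{w:|w|\le N,\ |i\cdot w|\le N\}$ is invariant under $w\mapsto i\cdot w$. By (3.1), the families $(Z_w)_{w\in E_i}$ and $(Z_{i\cdot w})_{w\in E_i}$ have the same law. Hence there is a permutation $\sigma_i$ of $\{1,\dots,n\}$ with $Z_w\circ\sigma_i=Z_{i\cdot w}$ for all $w\in E_i$. The same identities hold for $\sigma_i^{-1}$.

Define $y_w=u\circ Z_w\in C^n$, and let $U_ix=x\circ\sigma_i$ permute the blocks. Then

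$$U_i^{\pm1}y_w=y_{i\cdot w}\qquad\text{whenever }|w|<N.\tag{3.2}$$

**Step 2: the objective.** Define

$$H(x)=\min\Big\{\sum_{|w|<N}q_w|w|+q_*N+N\Big\|x-\sum_{|w|<N}q_wy_w-q_*z\Big\|\Big\},$$

where the minimum is over probability vectors $((q_w),q_*)$ and points $z\in C^n$. This minimization problem is jointly convex in $(x,q,q_*z)$. Thus $H$ is convex and Lipschitz, and $\min H=H(y_\varnothing)=0$.

Apply $U_i^{\pm1}$ to an optimal representation of $x$. By (3.2), each word grows by at most one letter. Words that reach length $N$ can be absorbed into the term $q_*z$. Hence $H(U_i^{\pm1}x)\le H(x)+1$, and so

$$|H\circ U_i^{-1}-H|\le1.\tag{3.3}$$

**Step 3: the selected point.** Take a rule $R$ on $C^n$ with $\Delta(R,1/L)\le\Delta_C^\infty(1/L)+1/N$. Replace $R(H')$, for every objective $H'$, by the average of $U^{-1}R(H'\circ U^{-1})$ over all block permutations $U$. By convexity this is again a rule, and its modulus is no larger. It satisfies $R(H'\circ U^{-1})=UR(H')$.

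Put $x=R(H/L)$. Then $H(x)\le L$, and (3.3) gives $\|U_ix-x\|\le\Delta(R,1/L)$ for every $i$. An optimal representation of $x$ satisfies

$$\sum_wq_w|w|\le L,\qquad q_*\le\frac LN,\qquad\Big\|x-\sum_wq_wy_w-q_*z\Big\|\le\frac LN.$$

Choose a letter $i$ such that the words beginning with $i$ have total weight at most $1/N$. Let $A$ be the set of the other words of length less than $N$. Their total weight is at least $1-(L+1)/N$. Using (3.2), we obtain

$$\Big\|\sum_{w\in A}q_w(y_{i\cdot w}-y_w)\Big\|\le\Delta_C^\infty(1/L)+O(1/N),\tag{3.4}$$

where the implied constant depends only on $L$ and $\operatorname{diam}C$.

**Step 4: conditioning.** The averaged norm in (3.4) is an expectation over $\{1,\dots,n\}$. Condition on $(Z_\varnothing,Z_i)$, whose law is $a$. For $w\in A$, the vertices $w$ and $i\cdot w$ lie on opposite sides of the edge $\{\varnothing,i\}$. The conditional means of $u(Z_w)$ and $u(Z_{i\cdot w})$ are therefore $P^{|w|}u(Z_\varnothing)$ and $P^{|w|}u(Z_i)$. By Jensen's inequality,

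$$D\Big(\sum_{w\in A}q_wP^{|w|}u\Big)\le\Delta_C^\infty(1/L)+O(1/N).$$

The triangle inequality now gives

$$D(u)\le\Delta_C^\infty(1/L)+\sum_{w\in A}q_w\psi(|w|)+O(1/N).$$

The sum is at most $\psi(L)$, because $\psi$ is nonnegative, concave and nondecreasing. Let $N\to\infty$. □

### 3.3. The Optimal Stability Modulus

**Theorem 3.1.** Suppose that Assumption I holds. Then, for every $\tau>0$,

$$10^{-6}\,M_C(\tau)\le\Delta_C^\infty(\tau)\le3M_C(\tau).$$

Moreover, for each $\rho>M_C(\tau)$ there is a Lipschitz and strongly monotone $J$ on $C$ such that $\Delta(R_J,\tau)\le3\rho$ on every $C^n$.

*Proof.* The upper bound and the last assertion follow from Lemma 2.2 and Proposition 3.1.

For the lower bound, take $0<\rho<M_C(\tau)<\rho'$, and let $u$ be given by Lemma 3.2. Write $u-Pu=2\tau(b-b')$ with $b,b':V\to C$. For $j\ge1$, put $A_j=\frac1j\sum_{i<j}P^i$. Then

$$u-P^ju=2\tau j\,(A_jb-A_jb').$$

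Since $(I-P)A_j=(I-P^j)/j$, the maps $A_jb$ and $A_jb'$ have drift at most $1/j$. They take values in $C$, so Lemma 3.1 gives

$$D(u-P^ju)\le\psi(j),\qquad\psi(t):=4\rho'\left(\tau t+\sqrt{2\tau t}\right).$$

For $L=1/(8000\tau)$ we have $\psi(L)\le\rho'/14$. By Lemma 3.3 and (2.1),

$$\frac\rho7\le8000\,\Delta_C^\infty(\tau)+\frac{\rho'}{14}.$$

Let $\rho$ and $\rho'$ tend to $M_C(\tau)$. This gives $\Delta_C^\infty(\tau)\ge M_C(\tau)/112000$. □

**Remark 3.1.** The supremum over $n$ cannot be removed. By (2.2),

$$M_C(\tau)\ge\frac{\operatorname{diam}C}{1+\sqrt{2/\tau}}.\tag{3.5}$$

On the other hand, (2.3) and a Lipschitz selector [11] give $\Delta_C(\tau)=O(\tau)$, with a constant that depends on $C$ and the dimension.

For $\ell_p$ balls, the powers add nothing once the dimension is allowed to grow.

**Corollary 3.1.** Let $B_p^d$ be the unit ball of $\ell_p^d$ with its own norm, and let $0<\tau\le1$. For $1<p<\infty$ and $r=\max\{2,p\}$,

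$$c_p\tau^{1/r}\le\sup_d\Delta_{B_p^d}(\tau)\le C_p\tau^{1/r},$$

with positive constants depending only on $p$. The upper bound is achieved by (OP) on $X_1(H)$ with $\omega=\|\cdot\|_p^r/r$. For $p=1$ and $p=\infty$, the supremum is at least a positive absolute constant.

*Proof.* For $1<p<\infty$, the map $\nabla\omega/2$ is normalized. Also, $\langle\nabla\omega(x)-\nabla\omega(y),x-y\rangle\ge c\|x-y\|_p^r$ with $c>0$ depending only on $p$ [20]. Proposition 2.1 gives the upper bound.

If $C'\subset C$ is compact and convex, then $\Delta_{C'}\le\Delta_C$. Indeed, a rule $R$ on $C$ gives one on $C'$ by taking the limit of $R(H+k\operatorname{dist}(\cdot,C'))$ along a fixed nonprincipal ultrafilter in $k$. We have $n^{-1/p}(B_p^d)^n\subset B_p^{nd}$, and $\|n^{-1/p}x\|_p$ dominates the averaged norm of $x$. By Theorem 3.1, it is therefore enough to bound $M_{B_p^d}(\tau)$ from below for one $d$.

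The bound of order $\sqrt\tau$ is (3.5). For $2\le p\le\infty$, take $d=\lceil1/\tau\rceil$ and the chain on $\{\pm d^{-1/p}\}^d$ that flips one random sign. The identity map has drift at most $1/d$ and $D=2d^{-1/p}$. Lemma 3.1 gives a bound of order $\tau^{1/p}$, which is constant for $p=\infty$.

Finally, a linear map $\Pi$ of norm one carries $B_1^{2^d}$ onto $B_\infty^d$. A rule $R$ on the former gives the rule $H\mapsto\Pi R(H\circ\Pi)$ on the latter. This settles $p=1$. □

## 4. Outer Operators versus Outer Objectives

We now show that the operator in Theorem 3.1 cannot always be replaced by an outer objective. Let $\Sigma_d\subset\mathbb R^d$ be the probability simplex, with the Kolmogorov norm

$$\|v\|_K=\max_j|v_1+\dots+v_j|.$$

In terms of cumulative sums, this is the monotonicity constraint $0\le x_1\le\dots\le x_d=1$ with the maximum norm.

For $v\in\mathbb R^d$, let $F_v$ be the continuous function on $[0,d]$ with $F_v(0)=0$ and slope $v_i$ on $(i-1,i)$. Thus $\|v\|_K=\max|F_v|$. For $p\in\Sigma_d$, put $x_i=F_p(i)$ and define

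$$J(p)_i=-\int_{i-1}^iF_p(t)^2\,dt=-\frac{x_{i-1}^2+x_{i-1}x_i+x_i^2}{3}.\tag{4.1}$$

**Lemma 4.1.** The operator (4.1) is normalized on $\Sigma_d$, and

$$\langle J(p)-J(q),p-q\rangle\ge\tfrac13\|p-q\|_K^3.$$

*Proof.* The entries of $J$ lie in $[-1,0]$, so $J$ is normalized. Put $E=F_p-F_q$. Since $E(0)=E(d)=0$, integration by parts gives

$$\langle J(p)-J(q),p-q\rangle=-\int_0^d(F_p+F_q)EE'=\frac12\int_0^dE^2(F_p'+F_q')\ge\frac12\int_0^dE^2|E'|.$$

The last integral is the total variation of $E^3/3$, which is at least $\frac23\max|E|^3$. □

The integral $\int E^2\,d(F_p+F_q)$ is the two-sample functional of Lehmann [21]. The lower bound in the next theorem uses a zero-drift walk of homeomorphisms, as in [22], and a Ramsey reduction to order-invariant behavior, as in [23].

**Theorem 4.1.** Let $0<\tau\le1$.

i) The operator (4.1) satisfies $\Delta(R_J,\tau)\le(12\tau)^{1/3}$ on $\Sigma_d^n$ for all $d$ and $n$.

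ii) If $d$ is sufficiently large in terms of $\tau$, then $M_{\Sigma_d}(\tau)\ge\tau^{1/3}/40$. Consequently, $\Delta^\infty_{\Sigma_d}(\tau)\ge10^{-8}\tau^{1/3}$.

*Proof.* Part i) follows from Proposition 2.1, Lemma 4.1 and Jensen's inequality over the blocks.

For ii), put $T=\lceil1/\tau\rceil$, and let $W$ be the least even integer with $W^3\ge24T$. Then $4\le W\le6.2\,\tau^{-1/3}$. For $j\in\mathbb Z$, let $g_j$ be the increasing homeomorphism of $\mathbb R$ with the following properties. It commutes with translation by $W$, and it fixes all points outside $(j-1,j+2)+W\mathbb Z$. It sends $j$ to $j+1$, and it is affine on $[j-1,j]$ and on $[j,j+2]$.

Let $g$ be uniform among the $2W$ maps $g_j^{\pm1}$ with $-W/2\le j<W/2$. The function $\sum_j(g_j(t)-t)$ is affine between consecutive integers and equals $3/2$ at each integer, so it is constant. In the same way, $\sum_j(g_j^{-1}(t)-t)=-3/2$. Thus $\mathbb Eg(t)=t$. Each point moves by at most $1$, and it moves with probability at most $3/W$.

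Start at $\xi_0=0$ and apply independent copies of $g$ to obtain $\xi_1,\xi_2,\dots$. This is a martingale with $\mathbb E\xi_k^2\le3k/W$. Let $\nu$ be the average of the laws of $\xi_0,\dots,\xi_{T-1}$, and write $g\nu$ for its image under $g$. By Chebyshev's inequality, $\nu((-W/2,W/2))\ge1/2$. The Kolmogorov distance from $\nu$ to either $g_j\nu$ or $g_j^{-1}\nu$ is at least $\nu((j,j+1])$. Hence

$$\mathbb E\|\nu-g\nu\|_K\ge\frac1{2W},\qquad \nu-\mathbb E\,g\nu=\frac{\operatorname{law}(\xi_0)-\operatorname{law}(\xi_T)}{T}.\tag{4.2}$$

Let $A\subset\mathbb R$ be a finite set supporting $\nu$ and all the measures $g\nu$. Now let $J$ be any $(\rho,\tau)$-admissible map on $\Sigma_d$. A strictly increasing map $\iota:A\to\{1,\dots,d\}$ carries these measures to points of $\Sigma_d$. Put

$$c_g(\iota)=\langle J(\iota\nu),\iota\nu-\iota g\nu\rangle\in[-1,1].$$

By (4.2) and normalization, $\mathbb Ec_g(\iota)\le1/T$ for each fixed $\iota$.

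Color each $|A|$-element set of indices by the vector $(c_g(\iota))_g$, rounded to a grid of mesh $1/T$. If $d$ is large enough, Ramsey's theorem gives a set $B$ of $2|A|$ indices on which each $c_g$ varies by at most $1/T$. The required size of $d$ does not depend on $J$.

For each $g$, choose a strictly increasing map $\kappa_g:A\cup g(A)\to B$. Then

$$c_g(\kappa_g|_A)+c_{g^{-1}}(\kappa_g\circ g|_A)=\langle J(\kappa_g\nu)-J(\kappa_gg\nu),\ \kappa_g\nu-\kappa_gg\nu\rangle.$$

Compare both terms on the left with one fixed $\iota:A\to B$. Since $g^{-1}$ has the same law as $g$, the expectation is at most $4/T\le4\tau$. Increasing injections preserve Kolmogorov distance. So (2.2) and (4.2) give $1/(2W)\le3\rho$, and hence $\rho\ge\tau^{1/3}/40$. Theorem 3.1 gives the last assertion. □

We turn to outer objectives. For a continuous strictly convex $\omega$ on $C$, let $R_\omega(H)$ be the minimizer of $\omega$ on $X_1(H)$. No bound on the size or conditioning of $\omega$ is assumed. The next proof applies the dyadic tree argument of renorming theory (see [15]) to one level set of $\omega$.

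**Theorem 4.2.** Let $d\ge5$ and $0<\tau\le1$. Let $C\supset\Sigma_d$ be compact and convex, with distances measured by $\|\cdot\|_K$. Every continuous strictly convex $\omega$ on $C$ satisfies

$$\Delta(R_\omega,\tau)\ge10^{-4}\min\left\{1,\sqrt{\tau\log_2d}\right\}.$$

For $C=\Sigma_d$, the negative entropy attains this order.

*Proof.* **Step 1: a level set.** Let $u_i$ minimize $\omega$ on $\{p\in\Sigma_d:p_i\ge0.9\}$. Choose an index $i_*$ maximizing $\omega(u_i)$. Put

$$t=\omega(u_{i_*}),\qquad z=e_{i_*},\qquad U=\{p\in\Sigma_d:\omega(p)\le t\}.$$

Every $u_i$ belongs to $U$. By strict convexity, $u_{i_*}$ is the only point of $U$ with $p_{i_*}\ge0.9$. Its $i_*$-th coordinate equals $0.9$, since otherwise a small move toward another $u_i$ would give a second such point. Therefore $p_{i_*}\le0.9$ on $U$.

Put $N=\lfloor\log_2(d-1)\rfloor-1\ge\frac13\log_2d$. Choose $2^N$ consecutive indices on one side of $i_*$. On the convex hull of the corresponding points $u_i$, define

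$$\gamma(y)=\max\{\lambda\ge1:\ z+(y-z)/\lambda\in U\}.$$

This function is concave because $U$ is convex. The bound on $p_{i_*}$ gives $1\le\gamma\le10$.

**Step 2: an almost flat piece.** For each dyadic block $I$ of the chosen indices, let $y_I$ be the average of the $u_i$ with $i\in I$. If $I$ has halves $I^-$ and $I^+$, consider the defect

$$\gamma(y_I)-\tfrac12\gamma(y_{I^-})-\tfrac12\gamma(y_{I^+}).$$

The average defects at the $N$ levels telescope to a total of at most $9$. Fix a block whose defect is at most $9/N$. Put $y(s)=(1-s)y_{I^-}+sy_{I^+}$ and $\varphi(s)=\gamma(y(s))$.

By concavity, $\varphi$ exceeds its chord on $[0,1]$ by at most $18/N$. Its right derivative therefore decreases by at most $144/N$ on $[1/4,3/4]$. Divide this interval into $m=\lceil\sqrt{72/(N\tau)}\rceil$ equal parts. On one part $[s_0,s_1]$, the decrease is at most $144/(Nm)$. Let $a_0,a_1$ be the tangent lines at $s_0,s_1$ given by the right derivatives. They cross in $[s_0,s_1]$, so on this interval

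$$a_j\ge\varphi\ge1,\qquad|a_0-a_1|\le\frac{72}{Nm^2}\le\tau.\tag{4.3}$$

Put $p^j=z+(y(s_j)-z)/\varphi(s_j)\in U$ for $j=0,1$. Let $\ell^-$ and $\ell^+$ denote total mass on $I^-$ and on $I^+$. Both vanish at $z$. Also $\ell^\pm(y_{I^\pm})\ge0.9$ and $\ell^\pm(y_{I^\mp})\le0.1$. Hence

$$\ell^-(p^0)\ell^+(p^1)-\ell^+(p^0)\ell^-(p^1)\ge\frac{0.8\,(s_1-s_0)}{100}=\frac{0.004}{m}.$$

The left side equals $\ell^-(p^0)\ell^+(p^1-p^0)-\ell^+(p^0)\ell^-(p^1-p^0)$, which is at most $2\|p^1-p^0\|_K$. Since $m\le10/\min\{1,\sqrt{N\tau}\}$, we get

$$\|p^1-p^0\|_K\ge\frac{0.002}{m}\ge10^{-4}\min\left\{1,\sqrt{\tau\log_2d}\right\}.\tag{4.4}$$

The same determinant shows that the triangle $\Theta=\operatorname{conv}\{z,y(s_0),y(s_1)\}$ is nondegenerate.

**Step 3: two objectives.** Define affine functions on $\Theta$ by

$$A_j\big(z+r(y(s)-z)\big)=r\,a_j(s),\qquad0\le r\le1,\quad s_0\le s\le s_1.$$

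By (4.3), they are nonnegative, vanish at $z$, and differ by at most $\tau$. On $K_j=\{x\in\Theta:A_j(x)\le1\}$ we have $r\le1/\varphi(s)$. Points with $r<1/\varphi(s)$ lie outside $U$, so by continuity $\omega\ge t$ on $K_j$. Since $p^j\in K_j\cap U$, it is the unique minimizer of $\omega$ on $K_j$.

For $\Lambda>0$, put $H_j^\Lambda(x)=\min_{y\in\Theta}\{A_j(y)+\Lambda\|x-y\|_K\}$. These functions belong to $\mathcal H$, have minimum $0$ on $C$, and differ by at most $\tau$. As $\Lambda\to\infty$, the sets $X_1(H_j^\Lambda)$ decrease to $K_j$. Thus $R_\omega(H_j^\Lambda)\to p^j$, and (4.4) proves the lower bound.

**Step 4: the entropy.** The function $\omega(p)=\sum_ip_i\ln p_i$ is $1$-strongly convex for $\|\cdot\|_1$ on $\Sigma_d$, and its oscillation is $\ln d$. Let $x=R_\omega(H)$ and $x'=R_\omega(H')$, where by symmetry $\omega(x')\le\omega(x)$. With $y$ as in (2.3),

$$\tfrac12\|y-x\|_1^2\le\omega(y)-\omega(x)\le2\tau\ln d,\qquad\|y-x'\|_1\le4\tau.$$

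Hence $\|x-x'\|_K\le\min\{1,\,2\sqrt{\tau\ln d}+4\tau\}$. □

The simplex is not a ball of the Kolmogorov norm, but this mismatch is not the cause of the separation. To show this, we use finite-dimensional versions of an interpolation space of Pisier and Xu [24]. For $k\in\mathbb Z$, put

$$N_k(v)=\max\{2^k\|v\|_K,\ 4^{-k}\|v\|_1\},\qquad\|v\|_*=\min\Big\{\Big(\sum_{k=0}^dN_k(v_k)^3\Big)^{1/3}:\ v=\sum_{k=0}^dv_k\Big\}.$$

Then $\frac12\|v\|_K\le\|v\|_*\le\|v\|_1$. We also have $N_0\le4^kN_k$ for $k<0$, and $N_d\le2^{d-k}N_k$ for $k>d$. Merging the indices outside $[0,d]$ into $0$ and $d$ shows that every finite sum over $k\in\mathbb Z$ satisfies

$$\Big\|\sum_kv_k\Big\|_*\le2\Big(\sum_kN_k(v_k)^3\Big)^{1/3}.\tag{4.5}$$

**Theorem 4.3.** Let $d\ge5$, and let $C$ be the unit ball of $(\mathbb R^d,\|\cdot\|_*)$ with its own norm. There is a selection rule with

$$\Delta(R,\tau)\le26\,\tau^{1/9}\qquad\text{for all }0<\tau\le1.$$

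For the same $\tau$, every continuous strictly convex $\omega$ on $C$ has $\Delta(R_\omega,\tau)\ge5\cdot10^{-5}\min\{1,\sqrt{\tau\log_2d}\}$.

*Proof.* The second assertion follows from Theorem 4.2, since $\Sigma_d\subset C$ and $\|\cdot\|_*\ge\frac12\|\cdot\|_K$.

For the first, let $\widehat C$ consist of the families $\xi=(v_k,m_k)_{k=0}^d$ with $|v_k|\le m_k$ coordinatewise and

$$\sum_ka_k^3\le1,\qquad a_k:=\max\{2^k\|v_k\|_K,\ 4^{-k}\|m_k\|_1\}.$$

This set is compact and convex, and $\Pi\xi=\sum_kv_k$ maps it onto $C$. Regard each $m_k$ as a step function on $[0,d]$. Define a continuous operator by

$$\langle\widehat J(\xi),\tilde\xi\rangle=\sum_k\int_0^d\left(2F_{v_k}F_{\tilde v_k}\,m_k-F_{v_k}^2\,\tilde m_k\right).$$

On $\widehat C$, this pairing is at most $3\sum_ka_k^2\tilde a_k\le3$ in absolute value. So $\widehat J/6$ is normalized. With $u_k=v_k-\tilde v_k$, expanding the definition gives

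$$\langle\widehat J(\xi)-\widehat J(\tilde\xi),\xi-\tilde\xi\rangle=\sum_k\int_0^dF_{u_k}^2(m_k+\tilde m_k)\ge\sum_ke_k,\qquad e_k:=\int_0^dF_{u_k}^2|F_{u_k}'|.$$

For each $H$, choose a solution $\xi$ of (VI) for $\widehat J$ on the set $X_1(H\circ\Pi)\subset\widehat C$, and put $R(H)=\Pi\xi$. This is a selection rule. If $\xi,\tilde\xi$ come from objectives that differ by at most $\tau$, then Proposition 2.1 gives $\sum_ke_k\le24\tau$.

Put $j=\lfloor\log_{512}(1/\tau)\rfloor$ and $b_k=\max\{a_k+\tilde a_k,\ 8^je_k^{1/3}\}$. Then $\sum_kb_k^3\le8+24=32$. If $b_k=0$, then $u_k=0$ and we omit this index. Otherwise, let $\lambda_k=8^{-j}2^{-k}b_k$. Define $u_k^\flat$ by clipping the cumulative sums of $u_k$ to $[-\lambda_k,\lambda_k]$, and put $u_k^\sharp=u_k-u_k^\flat$. Then

$$\|u_k^\flat\|_K\le\lambda_k,\qquad\|u_k^\flat\|_1\le4^kb_k,\qquad\|u_k^\sharp\|_K\le2^{-k}b_k,$$

$$\|u_k^\sharp\|_1\le\int_{\{|F_{u_k}|>\lambda_k\}}|F_{u_k}'|\le\frac{e_k}{\lambda_k^2}\le8^{-j}4^kb_k.$$

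Therefore $N_{k+j}(u_k^\flat)\le4^{-j}b_k$ and $N_{k-j}(u_k^\sharp)\le2^{-j}b_k$. Applying (4.5) to the two sums gives

$$\|\Pi\xi-\Pi\tilde\xi\|_*\le2\,(4^{-j}+2^{-j})\,32^{1/3}\le26\,\tau^{1/9}.$$

□

## 5. Conclusion

Smoothing does not preserve the exact bi-level solution, but with an inner tolerance its effect on selection can be characterized. On the Cartesian powers of any finite-dimensional compact convex set, the best uniform stability equals $M_C(\tau)$ up to an absolute factor. It is attained, up to that factor, by a monotone outer level of the kind that SAM solves. Convex outer objectives give the best dimension-free order on $\ell_p$ balls with $1<p<\infty$. For the Kolmogorov distance, no continuous strictly convex objective gives a dimension-free bound, while the operator (4.1) does.

These results concern stability and do not give iteration counts. The operator in Theorem 3.1 is obtained nonconstructively, and it would be useful to compute it efficiently. It also remains open whether the exponent $1/3$ is optimal for a single simplex as $d\to\infty$, and we do not claim that the exponent $1/9$ is sharp.
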